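# Which Summary Operators Admit Policy Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized Markov decision processes of Littman and Szepesvári, a summary operator replaces the maximum over actions, and a policy is myopic if its expected action value equals the summary. We ask when choosing myopic policies and evaluating them exactly converges. We consider finite discounted models that take expectations over next states, and arbitrary memoryless rules for turning a state's action values into action probabilities. The values converge in every model, from every start, if and only if the rule always maximizes, or always minimizes, over one fixed set of distributions. Every other rule has exact cycles of every period at least four, in suitable models with discount factor near one. We also find the discount factors at which the natural rules lose convergence: 1/3 for the median and for simultaneous-move games, 1/2 for alternating games, and 3/5 for the midpoint with four or more actions.

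## 1 INTRODUCTION

Policy iteration solves a Markov decision process (MDP) by repeating two steps. It computes the value of the current policy, and then adopts a policy that is myopic with respect to that value.

Littman and Szepesvári (1996) made both steps meaningful far beyond MDPs. In their model, action values can be summarized by any non-expansion lying between the minimum and the maximum. Examples are the median, the midpoint, and the value of a matrix game. Every such operator has myopic policies, and value iteration converges for all of them. For policy iteration, they report convergence under an additional maximization property.

Is maximization necessary? Policy iteration is known to fail on certain games, but those examples say nothing about other operators. There is also freedom to exploit, since a value function usually has a continuum of myopic policies. One might hope to rescue the algorithm by choosing among them well, or by using an operator that is smooth or very close to the maximum.

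We show that no memoryless choice of this kind works in all finite discounted expected-value models. Up to a change of sign, the operators that admit a convergent choice are exactly those of the exploration-sensitive models of John (1995). The proof assumes no continuity, symmetry or invariance of the rule that chooses the policy.

Section 2 defines the algorithm, and Section 3 states the classification theorem. Section 4 applies it and computes critical discount factors. The appendix proves the classification.

## 2 THE MODEL

### 2.1 POLICY ITERATION IN GENERALIZED MDPS

A *model* has finitely many states $x$, finite action sets $A_x$, transition probabilities $P$, rewards $R$, and a discount factor $0\le\gamma<1$. A value function $V$ determines action values

$$Q^V(x,a)=R(x,a)+\gamma\sum_y P(x,a,y)V(y).$$

Each state has an operator $\bigotimes^x:\mathbb R^{A_x}\to\mathbb R$ lying between the minimum and the maximum, and $[TV](x)=\bigotimes^x Q^V(x,\cdot)$. If these operators are non-expansions in the maximum norm, $T$ is a contraction with a fixed point $V^*$. A stochastic policy $\pi$ is *myopic* for $V$ if $\pi(x)\cdot Q^V(x,\cdot)=[TV](x)$ for all $x$.

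Policy iteration starts from any $V_0$, chooses $\pi_k$ myopic for $V_k$, and lets $V_{k+1}$ be the value function of $\pi_k$. Writing $f_k^x=Q^{V_k}(x,\cdot)$, this means that $V_{k+1}$ is the unique solution of

$$V_{k+1}(x)=\pi_k(x)\cdot f^x_{k+1}.\tag{1}$$

Equivalently, if $P_k$ is the transition matrix of $\pi_k$,

$$V_{k+1}=TV_k+\gamma P_k(V_{k+1}-V_k).\tag{2}$$

The sequence $V_k$ is bounded. When $T$ is a contraction, (2) shows that $V_{k+1}-V_k\to0$ implies $V_k\to V^*$.

### 2.2 IMPROVEMENT RULES

A *rule* on a finite action set $A$ is any map $\sigma$ from $\mathbb R^A$ to the probability distributions on $A$. It is myopic for the operator $\bigotimes f=\sigma(f)\cdot f$, which we do not require to be a non-expansion.

A rule is *maximizing* if

$$\sigma(f)\cdot f\ \ge\ \sigma(g)\cdot f\qquad\text{for all } f,g\in\mathbb R^A,$$

and *minimizing* if the reverse inequality always holds. Thus a maximizing rule picks a best distribution from a fixed set, namely its own range. Greedy, $\varepsilon$-greedy and constant rules are maximizing.

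Different states may use different rules. In a *model over* a family $\mathcal R$, each state $x$ has a rule $\sigma_x\in\mathcal R$, and policy iteration uses $\pi_k(x)=\sigma_x(f^x_k)$.

## 3 CLASSIFICATION THEOREM

**Theorem 1** *Let $\mathcal R$ be any family of rules.*

1. *If all rules in $\mathcal R$ are maximizing, or all are minimizing, then in every model over $\mathcal R$ and from every start, $\|V_{k+1}-V^*\|_\infty\le\gamma\|V_k-V^*\|_\infty$ for $k\ge1$.*
2. *Otherwise, for every $p\ge4$ there is $\gamma_0<1$ with the following property. For each $\gamma\in[\gamma_0,1)$, some model over $\mathcal R$ with discount factor $\gamma$ has a policy-iteration sequence $V_k$ of least period $p$.*

Part 1 is the classical improvement argument. The contribution is Part 2, and we describe its idea here.

Each change $V_{k+1}-V_k$ is a discounted sum of the local gains $(\pi_k(x)-\pi_{k-1}(x))\cdot f^x_k$. In Part 1, these gains have a fixed sign. In Part 2, we know only that each sign occurs somewhere. The gains may be tiny, and the rules may behave arbitrarily elsewhere.

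We treat the whole periodic history of a state's value as one point of $\mathbb R^p$, taken modulo constants. Random transitions form convex combinations of such histories, discounting shrinks them, and rewards supply the constants. It is therefore enough to find a convex set of histories from which the rules generate a slightly larger set.

In most directions, any nonconstant rule can push outward. The exceptions are the directions that compare two consecutive iterates. Pushing outward in these takes a gain of a prescribed sign, and the hypothesis supplies both signs.

## 4 APPLICATIONS

The first two subsections apply Theorem 1. The remaining three locate the failure for particular rules. We call $\gamma_c$ the *critical discount factor* of a class of models if policy iteration always converges when $\gamma<\gamma_c$, and cycles in some model for every $\gamma\in(\gamma_c,1)$.

### 4.1 EXPLORATION-SENSITIVE MODELS

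**Corollary 2** *An operator $\bigotimes$ has a myopic rule that, used at every state, makes the values converge in all models and from all starts if and only if, for some compact set $P_0$ of distributions,*

$$\bigotimes f=\max_{\pi\in P_0}\pi\cdot f\ \text{ for all } f,\qquad\text{or}\qquad \bigotimes f=\min_{\pi\in P_0}\pi\cdot f\ \text{ for all } f.$$

*Proof.* For necessity, apply Theorem 1 and let $P_0$ be the closure of the rule's range. For sufficiency, select an optimizer in $P_0$. ∎

The first form is John's exploration-sensitive operator.

Theorem 1 also classifies rank-based rules (Singh et al., 2000), which play the $i$th best action with probability $w_i$. The range of such a rule consists of the permutations of $w$. By the rearrangement inequality, it converges in all models exactly when $w_1,w_2,\dots$ is monotone.

### 4.2 SMOOTH AND REGULARIZED RULES

Suppose a maximizing rule is continuous at $0$. Letting $t\downarrow0$ in $\sigma(tf)\cdot f\ge\sigma(g)\cdot f$ gives $\sigma(0)\cdot f\ge\sigma(g)\cdot f$ for every $f$, so $\sigma$ is constant. The same holds for minimizing rules. Hence *every nonconstant continuous rule cycles in some model*. This includes the Boltzmann rule at every positive temperature.

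The mellowmax operator of Asadi and Littman (2017) is a smooth convex non-expansion. With two or more actions it is not positively homogeneous, so every myopic rule for it cycles in some model.

Regularized policy iteration (Geist et al., 2019) avoids this failure by adding a bonus during evaluation. The classification extends to that setting. Replace (1) by

$$V_{k+1}(x)=\sigma(f_k^x)\cdot f^x_{k+1}+\beta(f^x_k).$$

**Corollary 3** *Let $\sigma$ be nonconstant and $\beta$ bounded. The values converge in all models and from all starts if and only if $\beta=\Omega\circ\sigma$ for some function $\Omega$, and $\sigma(f)$ always maximizes, or always minimizes, $\pi\cdot f+\Omega(\pi)$ over the range of $\sigma$.*

The proof is in Section A.5.

### 4.3 THE MEDIAN AND MARKOV GAMES

The median rule plays the middle action out of an odd number, at least three. In a zero-sum Markov game, the natural rule plays a pair of optimal strategies for the matrix of action values. This is the algorithm of Pollatschek and Avi-Itzhak (1969).

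**Theorem 4** *If the operators are non-expansions and $\gamma<1/3$, policy iteration converges for every choice of myopic policies. The critical discount factor is exactly $1/3$ for the median rule and for Markov games.*

*Proof.* Subtracting consecutive instances of (2) gives the standard estimate

$$\|V_{k+1}-V_k\|_\infty\le\frac{2\gamma}{1-\gamma}\|V_k-V_{k-1}\|_\infty,$$

which proves convergence.

For the median, take two states. In each, the agent can stay with reward $1$, stay with reward $-1$, or switch states with reward $0$. If one state has value $v$ and the other $-v$, the first has action values $\gamma v+1$, $\gamma v-1$ and $-\gamma v$.

Let $\gamma>1/3$. At $v=1/(1-\gamma)$, the middle action stays with reward $-1$. At $v=-1/(1-\gamma)$, it stays with reward $1$. So the states exchange values forever. Further actions can be added in pairs, with very high and very low rewards.

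For games, use the same moves and a move that stays with reward $0$, arranged to give the matrix

$$\begin{pmatrix}\gamma v+1&-\gamma v\\ \gamma v&\gamma v-1\end{pmatrix}.$$

The row player maximizes. At the two values of $v$ above, entries $(2,2)$ and $(1,1)$ respectively are strict saddle points. The same cycle results. ∎

### 4.4 ALTERNATING MARKOV GAMES

In an alternating game, some states play a best action and the others a worst action. Policy iteration updates both kinds of state together.

**Theorem 5** *The critical discount factor for alternating Markov games is $1/2$, however ties are broken.*

*Proof.* Put $D(s,t)=\max_x\,(V_t(x)-V_s(x))$. At any fixed state, $f_t(a)-f_s(a)\le\gamma D(s,t)$. Let $a_k$ and $b_k$ be best and worst actions for $f_k$, and set $M_k=f_k(a_{k-1})$ and $N_k=f_k(b_{k-1})$. From $f_{s-1}(a_{t-1})\le f_{s-1}(a_{s-1})$ and $f_{t-1}(b_{t-1})\le f_{t-1}(b_{s-1})$ we obtain

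$$\begin{aligned}M_t-M_s&\le\gamma\,[D(s-1,t)+D(s,s-1)],\\ N_t-N_s&\le\gamma\,[D(s,t-1)+D(t-1,t)].\end{aligned}\tag{3}$$

For $j\in\mathbb Z$, let $D_j=\limsup_{s\to\infty}D(s,s+j)$. These numbers are bounded, and $D_0=0$. Each state's value sequence is $M$ or $N$, so (3) gives $\sup_jD_j\le2\gamma\sup_jD_j$. If $\gamma<1/2$, then $D_{\pm1}\le0$. Hence $V_{k+1}-V_k\to0$ and $V_k\to V^*$.

Now let $\gamma>1/2$, and take the least $p$ with $\gamma^p<2\gamma-1$. By minimality, $\gamma^p\ge2\gamma^2-\gamma$, so

$$2\gamma^2<1+\gamma^p<2\gamma.$$

Take maximizing states $x_s$ and minimizing states $y_s$, for $s\in\mathbb Z_p$. State $x_s$ can move to $x_{s-1}$ with reward $0$, or cross to $y_{s-1}$ with reward $-(1+\gamma^p)$. State $y_s$ can move to $y_{s-1}$ with reward $0$, or cross to $x_{s-1}$ with reward $1+\gamma^p$. Define

$$V_k(y_s)=-V_k(x_s)=\gamma^{(s-k)\bmod p}.$$

Let $j=(s-1-k)\bmod p$. The player at $x_s$ or $y_s$ gains $2\gamma^{j+1}-1-\gamma^p$ by crossing. This is positive for $j=0$ and negative otherwise. So $\pi_k$ crosses exactly at $s=k+1$, and substitution in (1) shows that its value is $V_{k+1}$. ∎

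### 4.5 THE MIDPOINT AND WEIGHTED EXTREMES

Fix $0<w<1$. The operator $w\max+(1-w)\min$ describes an agent whose action is sometimes chosen by an adversary (Gaskett, 2003; Tessler et al., 2019). Its natural rule plays a best action with probability $w$ and a worst action otherwise.

**Theorem 6** *With four or more actions, and however ties are broken, this rule has critical discount factor*

$$\gamma_c=\frac{1+u}{1+2u+2u^2},\qquad u=\sqrt{w(1-w)}.$$

*Convergence below $\gamma_c$ holds for any number of actions.*

For the midpoint, $\gamma_c=3/5$. A weight of one percent on the worst action already gives $\gamma_c\approx0.902$.

*Proof.* Let $h$ be the unique bounded solution on $\mathbb Z$ of

$$h_0=0,\qquad h_j=\gamma\,(1+wh_{j+1}+(1-w)h_{j-1})\quad(j\ne0).\tag{4}$$

Then $h_j=\mathbb E\sum_{n=1}^{\tau}\gamma^n$, where $\tau\le\infty$ is the time at which a walk from $j$ first reaches $0$. The walk steps up with probability $w$ and down otherwise. Consequently

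$$\kappa=wh_{-1}+(1-w)h_1$$

is strictly increasing in $\gamma$.

Let $r=\sqrt{1-4\gamma^2u^2}$. The expectation of $\gamma^\tau$ is $(1-r)/(2\gamma w)$ from $1$ and $(1-r)/(2\gamma(1-w))$ from $-1$. Therefore

$$(1-\gamma)\kappa=\gamma-\frac{(1-r)(1-2u^2)}{2u^2}.$$

At $\gamma=\gamma_c$ we have $r=(1+2u)/(1+2u+2u^2)$, which gives $\kappa=1$.

*Convergence.* Let $\gamma<\gamma_c$ and $c=wD_{-1}+(1-w)D_1$. Since $V_k=wM_k+(1-w)N_k$, the inequalities (3) give

$$D_j\le\gamma\,(c+wD_{j+1}+(1-w)D_{j-1}).$$

Subtracting $c$ times (4) shows that the finite nonnegative number $\sup_j(D_j-ch_j)$ is at most $\gamma$ times itself. So $D_j\le ch_j$ for all $j$, and hence $c\le\kappa c$. As $\kappa<1$, we get $c\le0$ and $D_{\pm1}\le0$. Thus $V_k\to V^*$.

*Cycling.* Let $\gamma>\gamma_c$. Let $d$ solve (4) with indices in $\mathbb Z_p$, and put $\kappa_p=wd_{-1}+(1-w)d_1$. The random-walk formula shows that $\kappa_p\to\kappa$ as $p\to\infty$. Fix $p$ with $\kappa_p>1$.

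A model can imitate a smaller discount factor by moving to an absorbing zero-reward state with suitable probability. Since $\kappa_p$ is continuous and strictly increasing in $\gamma$, we may lower $\gamma$ until $\varepsilon=\gamma(\kappa_p-1)$ is positive and as small as we wish. Put

$$\alpha=w(\gamma d_{-1}-\varepsilon),\qquad \alpha'=(1-w)(\gamma d_1-\varepsilon),$$

so that $\alpha+\alpha'=\gamma$. Because $d_j\ge\gamma$ for $j\neq0$, we can arrange that $0<\varepsilon<\gamma\min(\alpha,\alpha')$.

The states are the pairs $(s,t)\in\mathbb Z_p^2$. Diagonal states are absorbing with reward zero. Every other state has these deterministic actions:

| Action | Next state | Reward |
|---|---|---|
| 1 | $(s-1,t)$ | $H$ |
| 2 | $(s,s-1)$ | $H+\varepsilon-\gamma d_{-1}$ |
| 3 | $(s,t-1)$ | $-H'$ |
| 4 | $(t-1,t)$ | $-H'-\varepsilon+\gamma d_{t-s-1}$ |

Here $H$ and $H'$ are large, with $wH-(1-w)H'=\alpha$. Any further actions lead to a diagonal state with reward zero.

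Define $\pi_{k-1}$ to play action 1 with probability $w$ and action 3 with probability $1-w$, except that 2 replaces 1 when $s=k$, and 4 replaces 3 when $t=k$. Let $V_k$ be its value function, and let $U_k(s,t)=d_{t-s}-V_k(s,t)$.

The states with $s=k$ form a closed set under this policy, as do those with $t=k$. Substitution, using (4), gives

$$V_k(k,t)=0,\qquad V_k(s,k)=d_{k-s}.$$

At the remaining off-diagonal states,

$$\begin{aligned}V_k(s,t)&=\alpha+\gamma\,[wV_k(s-1,t)+(1-w)V_k(s,t-1)],\\ U_k(s,t)&=\alpha'+\gamma\,[wU_k(s-1,t)+(1-w)U_k(s,t-1)].\end{aligned}$$

Both functions are therefore nonnegative. Off the diagonal, $V_k(s,t)\ge\alpha$ unless $k=s$, and $U_k(s,t)\ge\alpha'$ unless $k=t$.

The values $V_k$ do not depend on $H$. So for large $H$, the best action is 1 or 2 and the worst is 3 or 4. At state $(s,t)$,

$$\begin{aligned}f_k(1)-f_k(2)&=\gamma V_k(s-1,t)+\gamma U_k(s,s-1)-\varepsilon,\\ f_k(4)-f_k(3)&=\gamma V_k(t-1,t)+\gamma U_k(s,t-1)-\varepsilon.\end{aligned}$$

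The first difference is $-\varepsilon$ when $k=s-1$ and positive otherwise. The second is $-\varepsilon$ when $k=t-1$ and positive otherwise. Hence the rule applied to $V_k$ selects $\pi_k$, and the iteration cycles. ∎

## 5 CONCLUSIONS

We classified the memoryless rules for which policy iteration converges in all finite discounted expected-value models, and computed critical discount factors for several rules that fail.

**Related Work** Part 1 of Theorem 1 goes back to Howard (1960). Puterman and Brumelle (1979) explain it through Newton's method and convexity. Szepesvári and Littman (1996) extend it to generalized MDPs, and Geist et al. (2019) treat regularized models. Theorem 1 and Corollary 3 supply converses.

The closest negative results are the counterexamples of van der Wal (1978) for Markov games and Condon (1993) for alternating stochastic games. Each concerns a particular rule, whereas Theorem 1 covers every memoryless rule. The estimate in Theorem 4 is standard, and its examples are versions of the familiar two-cycle of Newton's method. We know of no earlier determination of the thresholds in Theorems 5 and 6.

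Other work changes the algorithm, by optimizing one player completely (Hoffman and Karp, 1966), adding lookahead (Winnicki and Srikant, 2023), or controlling the Bellman residual (Badger et al., 2025). Perkins and Precup (2002) prove convergence for soft rules whose Lipschitz constant is small enough for the given model. Section 4.2 shows that this dependence on the model is unavoidable, even with exact evaluation.

The appendix borrows two ideas from repeated games: self-generating sets (Abreu et al., 1990), and continuation values on tangent hyperplanes (Fudenberg et al., 1994). Here the coordinates index iterations of an algorithm rather than players.

**Future Work** Theorem 1 does not say that its cycles attract nearby starts. It also does not cover rules that remember earlier policies, partial evaluation, or nonlinear summaries over next states. We have not determined the midpoint's threshold with exactly three actions, or the behavior at the critical discount factors themselves.

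**Conclusion** Non-expansion is enough for value iteration. For policy iteration with a memoryless rule to converge in all expected-value models, the rule must optimize over a fixed set of distributions.

## A PROOF OF THE CLASSIFICATION

### A.1 CONVERGENCE

Suppose all rules are maximizing. Each operator is a supremum of averages, so $T$ is a monotone contraction. For $k\ge1$,

$$[TV_k](x)\ge\pi_{k-1}(x)\cdot f_k^x=V_k(x),$$

and hence $V_k\le V^*$. By (2),

$$V_{k+1}-V_k=(I-\gamma P_k)^{-1}(TV_k-V_k)\ge TV_k-V_k.$$

Thus $TV_k\le V_{k+1}\le V^*$, which gives the stated rate. The minimizing case is symmetric.

### A.2 TRACKS

From now on, $\mathcal R$ contains a rule that is not maximizing and a rule that is not minimizing, possibly the same one. Fix $p\ge4$, and read time indices modulo $p$.

Let $E\subset\mathbb R^p$ be the subspace of vectors with sum zero, $B$ its Euclidean unit ball, and $[\,\cdot\,]$ the orthogonal projection onto $E$. For a compact convex $K\subset E$, write $h_K(\lambda)=\max_{y\in K}\lambda\cdot y$.

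A *track* consists of a rule $\sigma\in\mathcal R$, with action set $A$, and vectors $f_k\in\mathbb R^A$ for $k\in\mathbb Z_p$. Its *inputs* are the histories $f(a)=(f_k(a))_k\in\mathbb R^p$. Its *output* $o\in\mathbb R^p$ is given by $o_k=\sigma(f_{k-1})\cdot f_k$.

**Lemma 7** *Let $K\subset E$ be compact and convex, and let $c>0$. Suppose that for each unit vector $\lambda\in E$ there is a track with*

$$\lambda\cdot o\ge h_K(\lambda)+3c,\qquad [f(a)]\in K+cB\ \text{ for all } a.\tag{5}$$

*Then Part 2 of Theorem 1 holds for this $p$.*

*Proof.* The track for $\lambda$ satisfies $\lambda'\cdot o>h_K(\lambda')+2c$ for all $\lambda'$ near $\lambda$. Finitely many such neighborhoods cover the unit sphere. Take the corresponding tracks as the states $x$, with their rules $\sigma_x$. Comparing support functions shows that the convex hull of the points $[o^x]$ contains $K+2cB$.

For all $\gamma$ close enough to one, $\gamma^{-1}(K+cB)\subset K+2cB$. So there are transition probabilities with

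$$[f^x(a)]=\gamma\sum_yP(x,a,y)[o^y].$$

The number $f_k^x(a)-\gamma\sum_yP(x,a,y)o_k^y$ is then independent of $k$. Take it as $R(x,a)$.

Set $V_k(x)=o_k^x$. The action values of $V_k$ are exactly $f_k^x$, and the definition of the output is equation (1). Thus $V_k$ is a policy-iteration sequence of period $p$. A smaller period would put all the $[o^x]$ in a proper subspace of $E$, whereas their convex hull has interior. ∎

### A.3 PUSHING IN ONE DIRECTION

A track *over* $y\in E$ with *deviation* $g$ is one of the form

$$f_k=(y_k+b)\mathbf 1+g_k,$$

where $b$ is a real number. Put $e_k=\sigma(f_{k-1})\cdot g_k$. Then

$$[f(a)]=y+[g(a)],\qquad [o]=y+[e].$$

Any bound on the absolute entries of $g$ also bounds those of $e$, regardless of $y$ and $b$.

Let $\delta_k$ be the $k$th coordinate vector. Call the $2p$ unit vectors $\mu=\pm(\delta_k-\delta_{k+1})/\sqrt2$ *special*. Say that $y$ is *level* for such a $\mu$ if $y_{k-1}=y_k$.

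**Lemma 8** *There are $c\in(0,1/3]$ and, for each special $\mu$, a fixed deviation $g$ with $\mu\cdot g(a)=0$ for all $a$, such that the following holds. Over every $y$ that is level for $\mu$, some track has deviation $g$ and $\mu\cdot e\ge4c$.*

*Proof.* For $\mu=(\delta_k-\delta_{k+1})/\sqrt2$, take a rule that is not maximizing, and vectors $F,G$ with $\sigma(G)\cdot F>\sigma(F)\cdot F$. Set

$$b=-y_k,\qquad g_{k-1}=G,\qquad g_k=g_{k+1}=F,$$

and let the other deviations be zero. Then $\mu\cdot g(a)=0$. Since $y$ is level, $f_{k-1}=G$ and $f_k=F$. Hence

$$\mu\cdot e=(\sigma(G)\cdot F-\sigma(F)\cdot F)/\sqrt2>0.$$

For $-\mu$, use a rule that is not minimizing. The two positive numbers obtained do not depend on $k$ or $y$. Choose $c\le1/3$ so that both are at least $4c$. ∎

**Lemma 9** *Let $\Lambda$ be a compact set of unit vectors in $E$ containing no special vector. There is $C$ such that, for every $\lambda\in\Lambda$ and $y\in E$, some track over $y$ satisfies*

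$$|g_k(a)|\le C,\qquad \lambda\cdot g(a)=0\quad\text{for all } k,a,\qquad \lambda\cdot e\ge1.$$

*Proof.* A cycle of length $p\ge4$ has no triangle. So a unit vector of $E$ that is not special has nonzero entries at two distinct, nonadjacent indices $i,j$. By compactness, we can choose them with $|\lambda_i|,|\lambda_j|\ge\eta$, where $\eta>0$ depends only on $\Lambda$. The indices $i-1,i,j-1,j$ are distinct.

A rule that is not maximizing is nonconstant. Fix such a rule and vectors $F,F'$ with $\rho=\|\sigma(F)-\sigma(F')\|_1>0$. Put $m=\max(\|F\|_\infty,\|F'\|_\infty)$.

Set $b=-y_{i-1}$ and $g_{j-1}=0$, which determines $f_{j-1}$. Choose $f_{i-1}=g_{i-1}\in\{F,F'\}$ so that

$$\|\sigma(f_{i-1})-\sigma(f_{j-1})\|_1\ge\rho/2.$$

Let $z$ be the vector of signs of this difference. With $t=(2+4m)/\rho$, set

$$g_i=\frac{tz}{\lambda_i},\qquad g_j=-\frac{tz+\lambda_{i-1}g_{i-1}}{\lambda_j},$$

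and let the remaining deviations be zero. Then $\sum_k\lambda_kg_k=0$, and all entries are at most $(t+m)/\eta$ in absolute value. Finally,

$$\begin{aligned}\lambda\cdot e&=t\,(\sigma(f_{i-1})-\sigma(f_{j-1}))\cdot z+\lambda_{i-1}(\sigma(f_{i-2})-\sigma(f_{j-1}))\cdot g_{i-1}\\ &\ge t\rho/2-2m=1.\end{aligned}$$

This proves the lemma. ∎

### A.4 THE CONVEX SET

We build a set that is rounded except for one shallow corner in each special direction. Each corner is level, so Lemma 8 applies there.

For $\mu=\pm(\delta_k-\delta_{k+1})/\sqrt2$, let $u_\mu=\pm[-2\delta_{k+1}-\delta_{k+2}]$, with the same sign. Since $p\ge4$, this point is level for $\mu$. Moreover,

$$\mu\cdot u_\mu=\sqrt2,\qquad \mu\cdot u_\nu\le1/\sqrt2\quad\text{for special }\nu\ne\mu.$$

Let $K_1$ be the convex hull of the balls of radius $1/4$ centered at the points $u_\mu-\mu/4$. Since $1/\sqrt2+1/2<\sqrt2$, the vector $\mu$ is an outward normal to $K_1$ at $u_\mu$. It is the only unit normal there, because $u_\mu$ lies on one of the balls.

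For $\varepsilon>0$, put $v_\mu=(1+\varepsilon)u_\mu$. Let $K_0$ be the convex hull of $K_1$ and all the $v_\mu$, and let

$$N_\mu=\{\lambda\in E:\ |\lambda|=1,\ \lambda\cdot v_\mu=h_{K_0}(\lambda)\}.$$

The set $N_\mu$ contains a neighborhood of $\mu$ in the sphere, since $\mu\cdot v_\mu$ strictly exceeds $h_{K_1}(\mu)$ and every other $\mu\cdot v_\nu$. It shrinks to $\{\mu\}$ as $\varepsilon\to0$, since any limit of its elements is normal to $K_1$ at $u_\mu$.

The vectors $g(a)$ and $e$ in Lemma 8 are uniformly bounded. We can therefore fix $\varepsilon$ so small that those tracks satisfy

$$\lambda\cdot e\ge3c,\qquad \lambda\cdot g(a)\le c/2\qquad\text{for all }\lambda\in N_\mu.$$

We verify (5) for $K=LK_0$, with $L$ large.

*Directions in some $N_\mu$.* Use the track of Lemma 8 over $Lv_\mu$. Then $\lambda\cdot o=h_K(\lambda)+\lambda\cdot e\ge h_K(\lambda)+3c$. The distance from $[f(a)]$ to $K$ equals the distance from the fixed vector $[g(a)]$ to $L(K_0-v_\mu)$. As $L\to\infty$, this tends to its distance from the tangent cone of $K_0$ at $v_\mu$, which is

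$$\max\Big(0,\ \max_{\lambda'\in N_\mu}\lambda'\cdot g(a)\Big)\le c/2.$$

There are finitely many pairs $(\mu,a)$, so all these distances are at most $c$ for large $L$.

*Other directions.* Their closure $\Lambda$ contains no special vector. For a direction $\lambda$ in no $N_\mu$, the maximum $h_K(\lambda)$ is attained at a point $y$ of a ball of radius $L/4$ contained in $K$. Use the track of Lemma 9 over $y$. Then $\lambda\cdot o\ge h_K(\lambda)+1\ge h_K(\lambda)+3c$.

Each $[g(a)]$ is orthogonal to $\lambda$ and has length at most $C\sqrt p$. Thus $y+[g(a)]$ lies in the tangent hyperplane of the ball, within distance $2pC^2/L$ of it. For large $L$ this is at most $c$, uniformly in $\lambda$.

Lemma 7 now proves Theorem 1. ∎

### A.5 BONUSES

To prove Corollary 3, call $(\sigma,\beta)$ maximizing if

$$\sigma(f)\cdot f+\beta(f)\ge\sigma(g)\cdot f+\beta(g)\qquad\text{for all } f,g,$$

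and define minimizing likewise. In either case, $\sigma(f)=\sigma(g)$ forces $\beta(f)=\beta(g)$. So these are exactly the two cases in the corollary, and Section A.1 applies with $\bigotimes f=\sigma(f)\cdot f+\beta(f)$.

If neither case holds, add $\beta(f_{k-1})$ to $o_k$ and to $e_k$. Lemma 7 is unchanged. In Lemma 8, the gain becomes

$$\pm\big(\sigma(G)\cdot F+\beta(G)-\sigma(F)\cdot F-\beta(F)\big)/\sqrt2,$$

which is positive for suitable $F$ and $G$. Lemma 9 applies because $\sigma$ is nonconstant. There the bonus changes $\lambda\cdot e$ by at most $\sqrt p\,\sup|\beta|$, which a larger $t$ absorbs. Since $e$ remains uniformly bounded, Section A.4 is unchanged. ∎
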